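# Positive Definite Memoryless Quasi-Newton Updates Can Trap Gradient Tracking at Strict Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Wang proved convergence to stationary points for UDOA, a framework that combines gradient tracking with uniformly positive definite local quasi-Newton matrices. We show that this guarantee cannot be improved to almost sure second-order stationarity, however small the stepsize is. We construct smooth coercive semialgebraic problems with a nondegenerate saddle that attracts a fixed open set of common initial points for all small stepsizes. This holds on every connected network for their memoryless SR1 update with safeguards $l\le1/20$ and $u\ge100$. It also holds on every connected network with at least three nodes for their memoryless BFGS update with any parameters. In the SR1 example, a uniformly random start in a ball around the saddle is trapped with probability tending to one as the dimension grows. With specially chosen noncommuting mixing matrices on large complete networks, their corrected updates and all regular memoryless secant updates are trapped too, from open sets that may depend on the stepsize.

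## 1. INTRODUCTION

In decentralized optimization, $n$ nodes of a connected undirected network cooperate, without a server, to solve

$$\min_{z\in\mathbb R^p}\ F(z):=\frac1n\sum_{i=1}^n f_i(z),\tag{1.1}$$

where the smooth function $f_i$ is available only at node $i$. When $F$ is nonconvex, a stationary point may be a *strict saddle*, meaning that the Hessian has a negative eigenvalue there. It is therefore important to know which stationary points an algorithm selects.

With a small stepsize and a random start, gradient descent avoids strict saddles almost surely [6]. The same is known for the heavy-ball method [10], for prescribed varying stepsizes [8], and for a stabilized line search [7]. Over networks, Daneshmand, Scutari and Kungurtsev [2] proved avoidance for gradient tracking under a suitable random initialization, and Qin and Pu [13] treated EXTRA. Newton's method can be attracted to saddles because its matrix is indefinite [3]. It can be repaired by a positive definite modification combined with noise [11], or by detecting nonpositive curvature of the exact Hessian [18].

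Wu and Wang [17] introduced the Unified Decentralized Optimization Algorithm (UDOA), in which each node multiplies its tracked gradient by a local matrix. They designed four memoryless updates, UDOA(1)–(4), whose safeguards keep these matrices bounded and uniformly positive definite. For small stepsizes and under the Kurdyka–Łojasiewicz (KŁ) inequality, they showed that a bounded sequence of iterates converges to a stationary point. The results above suggest a further improvement. *Is the limit almost surely a second-order stationary point?*

The negative results we know do not settle this question. Projected gradient descent can be trapped by a constrained saddle [9], and gradient descent can be trapped at an exceptional large stepsize [7]. The counterexamples for BFGS-type methods in [1, 4] concern failure to reach stationarity under a line search. Muşat and Boumal [7, Section 7] point out that saddle avoidance is poorly understood for algorithms with conditional branches, which include safeguarded updates.

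We answer the question in the negative. Our contributions are the following.

1. **Memoryless SR1 (Theorem 2.3).** Suppose the safeguards satisfy $l\le1/20$ and $u\ge100$, as the values $10^{-6}$ and $10^6$ used in [17] do. Then a quadratic saddle attracts a fixed open set for all small stepsizes. This holds on every connected network and already for a single node. In high dimension, the set fills all but an exponentially small fraction of a ball centered at the saddle.

2. **Memoryless BFGS (Theorem 2.6).** For all parameter values and every connected network with $n\ge3$, heterogeneous local functions on $\mathbb R^3$ make a nondegenerate saddle attract a fixed open set for all small stepsizes.

3. **General updates (Theorem 2.9).** UDOA permits mixing matrices that do not commute. For large $n$ we construct such matrices, arbitrarily close to exact averaging, that trap the updates of UDOA(3) and UDOA(4) and every regular memoryless secant update. Here the open set may depend on the stepsize. No safeguard of the secant updates is ever triggered, so changing their fallback steps does not remove this trap.

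The first two results apply to UDOA(1) and UDOA(2) exactly as implemented in [17]. The third does not cover the implemented form of UDOA(3) and UDOA(4), in which all mixing matrices coincide. We know of no published example in which a uniformly positive definite quasi-Newton update is trapped by a smooth unconstrained nondegenerate saddle for all small stepsizes.

Section 2 states the algorithms and gives the three constructions, and Section 3 concludes. Two auxiliary lemmas are proved in Appendix A.

### 1.1. Notation

For a stacked vector $x=[x_1;\dots;x_n]$, let $\bar x=\frac1n\sum_i x_i$. An $n\times n$ matrix acts on stacked vectors through its Kronecker product with the identity, and $M=\frac1n\mathbf 1\mathbf 1^{\sf T}$. We put $g_i^t=\nabla f_i(x_i^t)$. For $z\in\mathbb R^3$, we write $z_{[j]}$ for its components and $z^\perp=(z_{[2]},z_{[3]})$, and we let $e=(1,0,0)$. The spectral radius is $\rho(\cdot)$. A matrix is *Hurwitz* if all its eigenvalues have negative real part. Finally,

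$$\Sigma_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \Sigma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Symbols introduced inside a construction are local to it.

## 2. ALGORITHMS, COUNTEREXAMPLES, AND THEIR ANALYSIS

We work under the following condition on the four mixing matrices of UDOA.

**Assumption 1.** The matrices $A,B,C,D\in\mathbb R^{n\times n}$ are nonnegative, symmetric and doubly stochastic, with $\rho(A-M)<1$ and $\rho(C-M)<1$.

**Definition 2.1.** A *saddle instance* of (1.1) consists of $C^4$, semialgebraic, coercive functions $f_i$ with Lipschitz gradients, each quadratic near the origin, such that $\nabla F(0)=0$ and $\nabla^2F(0)$ is nonsingular and indefinite. A method is *trapped from* $z^0$ if, when started at $x_1^0=\dots=x_n^0=z^0$, it is well defined and every $x_i^t$ converges R-linearly to $0$.

Each construction below gives $C^4$ semialgebraic functions whose trapped trajectories stay in a fixed ball. To obtain a saddle instance, replace $f_i$ by $\chi f_i+(1-\chi)\|z\|^2$. Here $\chi$ is a compactly supported $C^4$ piecewise polynomial in $\|z\|^2$ that equals one on a larger ball. This does not change those trajectories, and we do it without further mention.

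### 2.1. The algorithm and its updates

UDOA starts from $d^0=v^0=g^0$ and iterates

$$x^{t+1}=Ax^t-\alpha Bd^t,\qquad v^{t+1}=Cv^t+D(g^{t+1}-g^t),\qquad d_i^{t+1}=H_i^{t+1}v_i^{t+1}.\tag{2.1}$$

By Assumption 1, $\bar v^t=\bar g^t$ for all $t$. A memoryless update sets $H_i^{t+1}=\mathcal H(s,y,q)$, where

$$s=x_i^{t+1}-x_i^t,\qquad y=v_i^{t+1}-v_i^t,\qquad q=g_i^{t+1}-g_i^t.$$

The updates of [17, Section 2.4] are as follows, with safeguards $0<l<u$.

**(I) Memoryless SR1, used in UDOA(1).** Let $l\le1\le u$. Take

$$\mathcal H=I+\frac{(s-y)(s-y)^{\sf T}}{(s-y)^{\sf T}y}$$

if this matrix is defined and has spectrum in $[l,u]$. Otherwise take $\mathcal H=I$.

**(II) Memoryless BFGS, used in UDOA(2).** Let $\varrho>0$ and

$$\mathcal B(s,y)=\frac{s^{\sf T}y}{\|y\|^2}I-\frac{sy^{\sf T}+ys^{\sf T}}{\|y\|^2}+\frac{2ss^{\sf T}}{s^{\sf T}y}.$$

Take $\mathcal H=\mathcal B(s,y)$ if $s^{\sf T}y>0$ and this matrix has spectrum in $[l,u]$. Otherwise take

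$$\mathcal H=\mathcal B\big(s,\ q+(\varrho+\max\{-s^{\sf T}q/\|s\|^2,0\})s\big).$$

**(III) Corrected updates, used in UDOA(3) with $\tau=1$ and UDOA(4) with $\tau=2$.** Let $\lambda\in(0,1)$, $\hat L>0$ and $\tau\in[1,2]$. Put $\hat\eta=(1-\lambda)\|s\|^2/(\|s\|^2-s^{\sf T}y)$ if $s^{\sf T}y\le\lambda\|s\|^2$, and $\hat\eta=1$ otherwise. With $\eta=\min\{\hat\eta,\hat L\|s\|/\|y\|\}$, take

$$\breve y=\eta y+(1-\eta)s,\qquad \breve z=\breve y-\tau\frac{\|\breve y\|^2}{s^{\sf T}\breve y}s,\qquad \mathcal H=I-\frac{s\breve z^{\sf T}+\breve zs^{\sf T}}{2s^{\sf T}\breve y}.$$

All three updates are unchanged when $(s,y,q)$ is multiplied by a nonzero scalar. By [17, Section 2.4], they satisfy $\psi I\preceq H_i^t\preceq\Psi I$, where $\psi,\Psi>0$ depend only on the parameters and the Lipschitz constant. A nondegenerate saddle has KŁ exponent $1/2$. Thus, for small $\alpha$, saddle instances fall under the convergence theory of [17].

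### 2.2. A trap for the memoryless SR1 update

Throughout this subsection, $l\le1/20$ and $u\ge100$. Let every $f_i$ equal $\frac12z^{\sf T}Qz$, where

$$Q=\operatorname{diag}(1/4,\,7,\,-K),\qquad K=20u,\qquad P=I-Q.$$

From a common start, all nodes remain identical and $v_i^t=g_i^t$. Dropping the node index, (2.1) becomes

$$g^{t+1}=g^t-\alpha Qd^t,\qquad d^{t+1}=g^{t+1}+\gamma_tPd^t.\tag{2.2}$$

Here $\gamma_t=(d^t)^{\sf T}Pg^{t+1}/(d^t)^{\sf T}PQd^t$ if the update is accepted, and $\gamma_t=0$ if it is rejected.

Put $k(d)=d^{\sf T}PQd/d^{\sf T}Pd$. The nontrivial eigenvalue of the SR1 matrix is $1/k(d^t)$. Hence, whenever $k(d^t)$ is defined, the update is accepted exactly when $k(d^t)\in[1/u,1/l]$. If $d_{[3]}=0$, then

$$k(d)=\frac{1/4-7\theta(d)}{1-\theta(d)},\qquad \theta(d):=\frac{8d_{[2]}^2}{d_{[1]}^2}.\tag{2.3}$$

This expression is strictly decreasing in $\theta\in[0,1)$ and equals $1/u$ at $\theta_0=(u-4)/(28u-4)$.

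The iterates will slide along the switching surface $k=1/u$, as in the theory of discontinuous systems [5]. We first compute what happens on this surface.

**Lemma 2.2.** *Set $\alpha=0$ in (2.2), and let $d^0=g^0=g$ with $g_{[3]}=0$ and $\theta(g)=\theta_0$. Then $\gamma_0=u$, $12<k(d^1)<14$ and $k(d^2)<0$. Moreover, the diagonal entries of $R=2I+(I+\gamma_0P)(I+\gamma_1P)$ satisfy*

$$1<R_1<u,\qquad -7u<R_2<0,\qquad R_3<-uK.\tag{2.4}$$

*Proof.* Since $k(g)=1/u$, we have $\gamma_0=u$. Put $\beta=1+3u/4$ and $\kappa=(6u-1)/\beta$, so that $d^1=\beta(g_{[1]},-\kappa g_{[2]},0)$. For $u\ge100$,

$$0.034<\theta_0<0.036,\qquad 7.88<\kappa<8,\qquad \theta(d^1)=\kappa^2\theta_0\in(2.1,\,2.31).$$

By (2.3), $12<k(d^1)<14$, so the second update is accepted. Its coefficient is

$$\gamma_1=-\frac{\omega}{\beta},\qquad \omega:=\frac{1+\kappa\theta_0}{7\kappa^2\theta_0-1/4}\in(0.079,\,0.09).$$

Hence $d^2=\big((1-3\omega/4)g_{[1]},\,(1-6\omega\kappa)g_{[2]},\,0\big)$. The ratio $(6\omega\kappa-1)/(1-3\omega/4)$ lies in $(2.9,3.6)$. Therefore $\theta(d^2)\in(1/4,1/2)$ and $k(d^2)<0$.

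Finally,

$$R_1=2+\beta-\tfrac34\omega,\qquad R_2=3-6u-6\omega\kappa,\qquad R_3=2+(1+u+uK)\Big(1-\frac{\omega(1+K)}\beta\Big).$$

Since $\beta\le0.76u$, we have $\omega K/\beta>2$, and (2.4) follows. ∎

The inequality $R_3<0$ is the source of the trap. Each of the three steps uses a positive definite matrix, but their sum moves uphill along the direction of negative curvature.

**Theorem 2.3.** *Consider update (I) with $l\le1/20$ and $u\ge100$. Let $n\ge1$ and let Assumption 1 hold. There are $\alpha_0,\kappa_0>0$, depending only on $u$, with the following properties.*

*(a) There are a saddle instance on $\mathbb R^3$ and a nonempty open set $U$ such that UDOA is trapped from every $z^0\in U$ for every $\alpha\in(0,\alpha_0)$.*

*(b) For all large $p$, there is a saddle instance on $\mathbb R^p$ whose Hessian at $0$ has at least $\kappa_0p$ negative eigenvalues and which has the following property. If $z^0$ is uniform in the unit ball, then with probability at least $1-6\exp(-\kappa_0p)$, UDOA is trapped from $z^0$ for every $\alpha\in(0,\alpha_0)$.*

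*Proof.* (a) Call $t$ a *restart* if $t=0$ or if the update producing $d^t$ was rejected. At a restart, $d^t=g^t$. Define

$$X=\ln|g_{[2]}/g_{[1]}|,\qquad X_0=\tfrac12\ln(\theta_0/8),\qquad \nu=|g_{[3]}/g_{[1]}|.$$

Consider a restart in the region $\mathcal S=\{|X-X_0|\le2\varepsilon,\ \nu\le\nu_0\}$. By Lemma 2.2, homogeneity and continuity, there are small $\varepsilon,\nu_0,\alpha_0>0$ for which one of two things happens.

* *Plain step.* The next update is rejected. Then $t+1$ is a restart, and $g^{t+1}=(I-\alpha QR)g^t$ with $R=I$.
* *Burst.* The next update is accepted. Then the following one is accepted and the third is rejected. So $t+3$ is a restart, and $g^{t+3}=(I-\alpha QR)g^t$ with a diagonal $R$ satisfying (2.4) with a uniform margin.

For the last assertion, note that (2.2) gives $d^t+d^{t+1}+d^{t+2}=Rg^t$, where the entries of $R$ are polynomials in $\alpha,\gamma_t,\gamma_{t+1}$. At $\alpha=0$ this matrix is $2I+(I+\gamma_tP)(I+\gamma_{t+1}P)$.

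By the monotonicity of (2.3), we can decrease $\nu_0$ so that in $\mathcal S$ a burst occurs whenever $X\le X_0-\varepsilon$, and a plain step occurs whenever $X\ge X_0+\varepsilon$.

Let $V=\nu\exp(KX)$, and let $+$ denote the value at the next restart. In both cases,

$$X^+=X+\alpha(R_1/4-7R_2)+O(\alpha^2),$$

$$V^+=V\exp\Big(\alpha\big[R_1/4+KR_3+K(R_1/4-7R_2)\big]+O(\alpha^2)\Big).$$

For a plain step, $R_1/4-7R_2=-27/4$, and the bracket equals $(1-23K)/4<0$. For a burst, $0<R_1/4-7R_2<50u$, and the bracket is less than $u/4-uK^2+50uK<0$.

Decrease $\alpha_0$ so that these signs prevail and $|X^+-X|<\varepsilon$. Then plain steps decrease $X$ and bursts increase it, so $|X^+-X_0|\le2\varepsilon$. Also $V^+\le V$.

Now let $g^0$ belong to the open cone

$$\mathcal K=\{|X-X_0|<\varepsilon,\ \nu<\nu_0\exp(-4K\varepsilon)\}.$$

By induction, at every restart $|X-X_0|\le2\varepsilon$ and $\nu\le\exp(4K\varepsilon)\,\nu(g^0)<\nu_0$. Thus all restarts lie in $\mathcal S$. From one restart to the next, $|g_{[1]}|$ is multiplied by $1-\alpha R_1/4\in(0,1-\alpha/4]$. Restarts are at most three steps apart, so

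$$\|x_i^t\|=O\big((1-\alpha/4)^{t/3}\|z^0\|\big)$$

uniformly in $\alpha<\alpha_0$. Take $U=\{z:Qz\in\mathcal K,\ \|z\|<1\}$.

(b) Choose positive $\pi_1,\pi_2,\pi_3$ with sum one and $(\sqrt{\pi_1},\sqrt{\pi_2},\sqrt{\pi_3})\in Q^{-1}\mathcal K$. Use the Hessian $\operatorname{diag}(\frac14I_{p_1},7I_{p_2},-KI_{p_3})$, where $p_1+p_2+p_3=p$ and $p_j/p\to\pi_j$.

The span of the three block components of $z^0$ is invariant under (2.2). On this span, the iteration is the one in (a), started at the vector of the three block norms. The direction of $z^0$ is that of a standard Gaussian vector, whose squared block norms are $\chi^2_{p_j}$ variables. For $\delta\in(0,1)$, the standard Chernoff bound gives

$$\Pr\big(|\chi^2_{p_j}/p_j-1|>\delta\big)\le2\exp(-p_j\delta^2/8).$$

Since $Q^{-1}\mathcal K$ is an open cone, a small fixed $\delta$ and a union bound finish the proof. ∎

On these instances, UDOA with $H_i^t\equiv I$ and a common start is gradient descent. For small stepsizes it avoids the saddle almost surely [6]. In part (b), the SR1 update therefore raises the trapping probability from zero to nearly one.

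### 2.3. A rescaled iteration

The other two constructions approach the saddle along the first axis of $\mathbb R^3$. When $r=\bar x_{[1]}>0$, define $\zeta\in\mathbb R^2$ and $\phi=(a,b,c)$ by

$$\bar x=r(1,\zeta),\qquad x_i=\bar x-\alpha ra_i,\qquad v_i=\bar g-\alpha rb_i,\qquad d_i=rc_i.$$

The variables $a$ and $b$ always range over stacked vectors of mean zero.

**Lemma 2.4.** *Let $f_i\in C^4$ and $\nabla F(0)=0$. Put $\ell=1-\alpha\bar c_{[1]}$ and*

$$s=(A-I)a+Bc,\qquad q_i=\int_0^1\nabla^2f_i(x_i-\vartheta\alpha rs_i)\,s_i\,d\vartheta,\qquad y=(C-I)b+Dq.$$

*For any scale-invariant update, (2.1) is equivalent to*

$$\begin{aligned}
r^+&=\ell r,&\zeta^+&=\zeta+\alpha(\bar c_{[1]}\zeta-\bar c^\perp)/\ell,\\
a^+&=(Aa+(B-M)c)/\ell,&b^+&=(Cb+(D-M)q)/\ell,\\
c_i^+&=\mathcal H(s_i,y_i,q_i)\,(\bar g/r-\alpha b_i-\alpha y_i)/\ell.
\end{aligned}\tag{2.5}$$

*Wherever $\mathcal H$ is $C^2$ and $\ell\ne0$, these expressions extend as $C^2$ functions to $r=0$ and $\alpha=0$. At $\alpha=0$, the equations $a^+=a$ and $b^+=b$ imply $s=Mc$ and $y=Mq$.*

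*Proof.* The increments of $x$, $g$ and $v$ are $-\alpha rs$, $-\alpha rq$ and $-\alpha ry$. Separating means from deviations and using scale invariance gives (2.5). Since $\nabla F(0)=0$,

$$\frac{\bar g}{r}=\frac1n\sum_i\int_0^1\nabla^2f_i(\vartheta x_i)\,d\vartheta\ \big((1,\zeta)-\alpha a_i\big),$$

which is $C^2$ also at $r=0$. At $\alpha=0$ we have $s=Mc+a^+-a$ and $y=Mq+b^+-b$, which proves the last claim. ∎

In (2.5), $(r,\zeta)$ moves slowly and $\phi$ moves quickly. Lemma A.1 reduces trapping to the stability of these two motions.

### 2.4. A trap for the memoryless BFGS update

For $|\omega|<1$, let $w=(\omega,0)^{\sf T}$, $N=1+\omega^2$, $h=2-1/N$ and

$$E=I-\frac{2ww^{\sf T}}N=\operatorname{diag}\Big(\frac{1-\omega^2}{1+\omega^2},\,1\Big),\qquad S=E^{-1}\Big(NhI+\frac{2ww^{\sf T}}N\Big).$$

The matrix $S$ is diagonal and equals $I$ at $\omega=0$. For $m>0$ and a symmetric $2\times2$ matrix $Z$, define the symmetric matrix

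$$T(m,\omega,Z)=m\begin{pmatrix}1&w^{\sf T}\\w&S-Z\end{pmatrix}.$$

**Lemma 2.5.** *For $T=T(m,\omega,Z)$,*

$$\mathcal B(e,Te)=\frac1m\begin{pmatrix}h&-w^{\sf T}/N\\-w/N&I/N\end{pmatrix}.$$

*The Jacobian of $s\mapsto\mathcal B(s,Ts)e$ at $s=e$ has zero first column, and its lower right $2\times2$ block is $EZ/(mN)$.*

*Proof.* Since $\mathcal B(s,my)=\mathcal B(s,y)/m$, we may take $m=1$. The first formula follows by substitution. The first column vanishes because the map is homogeneous of degree zero.

For $s=(1,\delta)$ we have $y=Ts=(1+w^{\sf T}\delta,\ w+(S-Z)\delta)$. Therefore

$$\begin{aligned}(\mathcal B(s,y)e)^\perp&=\Big(\frac2{s^{\sf T}y}-\frac{y_{[1]}}{\|y\|^2}\Big)\delta-\frac{y^\perp}{\|y\|^2}\\&=-\frac wN+\Big(hI+\frac{2ww^{\sf T}}{N^2}-\frac{E(S-Z)}N\Big)\delta+O(\|\delta\|^2).\end{aligned}$$

By the definition of $S$, the last matrix in parentheses equals $EZ/N$. ∎

As $\omega\to1$, the product $E\Sigma_2$ tends to a nilpotent matrix. This will make the fast motion stable on any network.

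**Theorem 2.6.** *Consider update (II) with any $0<l<u$ and $\varrho>0$. Let $n\ge3$ and let Assumption 1 hold. There are a saddle instance on $\mathbb R^3$, a nonempty open set $U$ and $\alpha_0>0$ such that UDOA is trapped from every $z^0\in U$ for every $\alpha\in(0,\alpha_0)$. The Hessian at the saddle has two negative eigenvalues.*

*Proof.* **Step 1: the Hessians at the saddle.** Given a triple $(m_i,\omega_i,Z_i)$ at each node, use the subscript $i$ for the quantities defined above. Put

$$\mu=\frac1n\sum_im_i-\varrho,\qquad \bar h=\frac1n\sum_i\frac{h_i}{m_i},\qquad \bar k=\frac1n\sum_i\frac1{m_iN_i},$$

$$Q_i=m_i(S_i-Z_i)-\varrho I,\qquad J_i=\frac{E_iZ_i}{\bar hm_iN_i},\qquad \Lambda=\mu\bar hI-\bar k(I-\bar J)^{-1}\bar Q,$$

where $\bar J$ and $\bar Q$ are the averages of the $J_i$ and the $Q_i$. For $J=\operatorname{diag}(J_1,\dots,J_n)$, define the linear map

$$\mathcal F(J):(a,c)\mapsto\big(Aa+(B-M)c,\ J((A-I)a+Bc)\big),\qquad Ma=0.$$

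The eigenvalues of $\mathcal F(0)$ are zero and those of $A$ on vectors of mean zero, so $\rho(\mathcal F(0))<1$. If all $J_i$ are strictly lower triangular, then $\mathcal F(J)$ is block triangular with respect to the two coordinates and has the same eigenvalues.

We choose the triples

$$(1+\varrho,\ \pm\omega,\ 8Nh\Sigma_2)\ \text{ at nodes }1,2,\qquad (m,\ 0,\ \sqrt m\,\Xi)\ \text{ at nodes }i\ge3,\tag{2.6}$$

where $\Xi=2I-\Sigma_2\succ0$. Fix $\omega\in(0,1)$ and let $m\to\infty$. Then $\mu\to\infty$ with $\mu=O(m)$, while $\bar h\to2h/(n(1+\varrho))$ and $\bar k$ has a positive limit. Moreover,

$$J_1=J_2\to4nE\Sigma_2,\qquad J_i\to0\ \ (i\ge3),\qquad m^{-3/2}\bar Q\to-\tfrac{n-2}n\,\Xi.$$

Hence $m^{-3/2}\Lambda$ tends to a positive multiple of $(I-8E\Sigma_2)^{-1}\Xi$, provided the inverse exists. As $\omega\to1$,

$$E\Sigma_2\to\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad (I-8E\Sigma_2)^{-1}\Xi\to\begin{pmatrix}2&-1\\15&-6\end{pmatrix},$$

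and the last matrix has eigenvalues $-1$ and $-3$. By continuity of eigenvalues and compactness of $[0,1]$, we can fix first $\omega$ near $1$ and then $m>\varrho$ large so that

$$\mu>1/l,\qquad \bar Q\prec0,\qquad \Lambda\text{ is Hurwitz},\qquad \rho(\mathcal F(\vartheta J))<1\ \ \text{for all }\vartheta\in[0,1].\tag{2.7}$$

**Step 2: the local functions.** Let the triples depend on $r\in\mathbb R$ as follows.

* For $r\ge3$, all triples equal $(\mu+\varrho,0,0)$.
* As $r$ decreases from $3$ to $2$, the pairs $(m_i,\omega_i)$ move along line segments to their values in (2.6), while $Z_i=0$.
* As $r$ decreases from $2$ to $1$, the matrices $Z_i$ move along line segments to their values in (2.6).
* For $r\le1$, the triples are those of (2.6).

All nodes use the same $C^4$ piecewise polynomial parametrization of the segments. Along this path, $\mu$ is constant, $m_i>\varrho$, $m_1=m_2$ and $\omega_1=-\omega_2$. Also $J(r)=\vartheta(r)J(0)$ with $\vartheta(r)\in[0,1]$.

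For $z=(r,\xi)\in\mathbb R\times\mathbb R^2$, define

$$f_i(r,\xi)=\varphi_i(r)+\chi_i(r)\xi_{[1]}+\tfrac12\xi^{\sf T}Q_i(r)\xi.$$

Here $\varphi_i''=m_i-\varrho$ and $\chi_i'=m_i\omega_i$, with $\varphi_i=\mu r^2/2$ and $\chi_i=0$ for $r\ge3$. These functions are $C^4$ and semialgebraic. They are quadratic for $r\le1$, and all equal $\mu\|z\|^2/2$ for $r\ge3$. By construction,

$$\nabla^2f_i(r,0)+\varrho I=T_i(r),\qquad F(r,\xi)=\tfrac\mu2r^2+\tfrac12\xi^{\sf T}\bar Q(r)\xi.$$

By (2.7), the origin is a nondegenerate saddle with two negative eigenvalues.

**Step 3: the fast motion.** Set $\alpha=0$ and $\zeta=0$ in (2.5), so that $\bar g/r=\mu e$. Let $c_i^*=\mu\mathcal B(e,T_ie)e$, and determine $a^*$ and then $b^*$ from $a^+=a$ and $b^+=b$. Lemmas 2.4 and 2.5 give

$$s_i=\bar c^*=\mu\bar he,\qquad y_i=\mu s_i,\qquad s_i^{\sf T}q_i=(m_i-\varrho)\|s_i\|^2>0.$$

Since $\mathcal B(s_i,y_i)=I/\mu$ and $1/\mu<l$, the tracked pair is rejected in a whole neighborhood of this state. There the update is the smooth function $\mathcal B(s_i,q_i+\varrho s_i)$. At $\alpha=0$ and $\zeta=0$ it equals $\mathcal B(s_i,T_is_i)$. Thus $\phi^*(r)=(a^*,b^*,c^*)$ is a fixed point, with $\bar c^*_{[1]}>0$ and $(\bar c^*)^\perp=0$.

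Order the variables as $(a^\perp,c^\perp)$, then $(a_{[1]},c_{[1]})$, then $b$. By Lemma 2.5, the Jacobian of $\phi\mapsto\phi^+$ is block triangular. Its diagonal blocks are $\mathcal F(J(r))$, the scalar version of $\mathcal F(0)$, and $C$ on vectors of mean zero. By (2.7), its spectral radius is less than one for every $r\in[0,4]$.

**Step 4: the slow motion.** At $r=\alpha=0$ and for small $\zeta$, the fixed point of the fast motion satisfies

$$\bar c=\frac1n\sum_i\mathcal B(\bar c,T_i\bar c)\,(\mu,\bar Q\zeta).$$

Differentiating at $\zeta=0$ and using Lemma 2.5 gives $\delta\bar c^\perp=\bar J\,\delta\bar c^\perp+\bar k\bar Q\,\delta\zeta$. Hence the derivative of $\bar c_{[1]}\zeta-\bar c^\perp$ is the Hurwitz matrix $\Lambda$. All hypotheses of Lemma A.1, in case (i), now hold.

**Step 5: the start.** Let $z^0=r(1,\zeta)$ with $3.5<r<4$ and $\|\zeta\|<\delta$. For small $\alpha$, the first step gives $x_i^1=(1-\alpha\mu)z^0$ and $H_i^1=I/(\mu+\varrho)$. At time one, therefore, $a=b=0$ and $c_i=\frac\mu{\mu+\varrho}(1,\zeta)$. This state is within $O(\delta)$ of $\phi^*$, uniformly in $\alpha$.

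For small $\delta$ and $\alpha_0$, Lemma A.1 shows that $x_i^t=r^t\big((1,\zeta^t)-\alpha a_i^t\big)$ stays in a fixed ball and tends to zero R-linearly. ∎

**Remark 2.7.** The sets $U$ may be narrow, but no fixed law of the common initial point protects against them. Let $\hat z\in U$ and replace $f_i(z)$ by $\sigma^2f_i(\hat z+z/\sigma)$. This preserves the Lipschitz constant, the Hessian at the saddle and $\alpha_0$, and it replaces $U$ by $\sigma(U-\hat z)$. As $\sigma\to\infty$, the probability of converging to the translated saddle tends to one, in both Theorem 2.3(a) and Theorem 2.6.

### 2.5. Traps caused by noncommuting mixing matrices

The preceding traps rely on a safeguard being triggered. The next one also applies to secant updates that are accepted at every step.

**Definition 2.8.** A scale-invariant memoryless update is a *regular secant update* if the following holds for some $\mu,\gamma>0$. Near $(s,y)=(e,\mu e)$, the update is a $C^2$ function of $(s,y)$ alone, with

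$$\mathcal H(s,y)y=s,\qquad \mathcal H(e,\mu e)=\operatorname{diag}(1/\mu,\gamma,\gamma).$$

Updates (I) and (II) are regular, with any $\mu\ne1$ such that $1/\mu\in(l,u)$. So are the unsafeguarded memoryless BFGS and DFP updates.

**Theorem 2.9.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, and consider either update (III) with any parameters or any regular secant update. There are entrywise positive matrices $A=C$, $B$ and $D$, satisfying Assumption 1 and arbitrarily close to $M$, and there is a saddle instance on $\mathbb R^3$, such that for each sufficiently small $\alpha>0$, UDOA is trapped from a nonempty open set $U_\alpha$.*

*Proof.* **Step 1: linearizing the update.** In both cases we find a positive multiple $c^*$ of $e$ with $\mathcal H(c^*,\mu c^*)\,\mu e=c^*$. We also show that the derivative of $\mathcal H(s,y)v$ with respect to $(s,y)$, at $(s,y,v)=(c^*,\mu c^*,\mu e)$, has the form

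$$\big(\beta_1(\delta s_{[1]}-\delta y_{[1]}/\mu),\ \ \beta\,\delta s^\perp-\gamma\,\delta y^\perp\big),\qquad \beta\le1,\quad\gamma>0.\tag{2.8}$$

For a regular secant update, take $c^*=e$. The identity $\mathcal Hv=s+\mathcal H(v-y)$ gives (2.8) with $\beta_1=\beta=1$.

For update (III), fix $\mu>\max\{1,\hat L\}$. Near $(e,\mu e)$ we have $\eta=\hat L\|s\|/\|y\|$, so the update is smooth there. If $s$ and $y$ are parallel to $e$, then $\mathcal H=\operatorname{diag}(\tau,1,1)$. Together with the reflection symmetry $z^\perp\mapsto-z^\perp$, this gives $c^*=\tau\mu e$ and $\beta_1=0$. Next,

$$\mathcal Hv=v-\frac{\breve z^{\sf T}v}{2s^{\sf T}\breve y}\,s-\frac{s^{\sf T}v}{2s^{\sf T}\breve y}\,\breve z.$$

At the base point, put $\eta=\hat L/\mu$ and $\breve\mu=\eta\mu+1-\eta$. The two fractions equal $(1-\tau)/(2\tau)$ and $1/(2\tau\breve\mu)$, and $\delta\breve z^\perp=\eta\,\delta y^\perp+(1-\eta-\tau\breve\mu)\,\delta s^\perp$. Thus (2.8) holds with

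$$\beta=1-\frac1{2\tau}-\frac{1-\eta}{2\tau\breve\mu},\qquad \gamma=\frac\eta{2\tau\breve\mu}\le\frac1{2\tau\mu}.\tag{2.9}$$

In both cases, set $\kappa=(2-\beta)/\gamma>0$.

**Step 2: the instance.** Take $m$, $\sigma_k$, $\nu_k$ and $\chi$ from Lemma A.2, and let $n_0=2m+1$. Choose $U_1,\dots,U_m\in\mathbb R^{n\times2}$ whose $2m$ columns are orthonormal and orthogonal to $\mathbf 1$. Define

$$A=C=M+\sum_k\sigma_kU_kU_k^{\sf T},\qquad B=M+\varepsilon B_1,\qquad D=M+\varepsilon D_1,$$

$$B_1=\tfrac12\sum_kU_k\Sigma_1U_k^{\sf T},\qquad D_1=\sum_kU_k\big((\operatorname{Re}\nu_k)\Sigma_1+(\operatorname{Im}\nu_k)\Sigma_2\big)U_k^{\sf T}.$$

Taking first the $\sigma_k$ and then $\varepsilon$ small makes $A,B,C,D$ entrywise positive and as close to $M$ as desired. Put

$$R_i=\sqrt n\sum_k\big((U_k)_{i1}\Sigma_1+(U_k)_{i2}\Sigma_2\big),\qquad f_i(r,\xi)=\frac\mu2r^2+\frac12\xi^{\sf T}\Big(-\kappa I+\frac{R_i}{\varepsilon\gamma}\Big)\xi.$$

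Since $\sum_iR_i=0$, we have $\nabla^2F=\operatorname{diag}(\mu,-\kappa,-\kappa)$. The equations for $(\zeta,\phi)$ in (2.5) do not involve $r$. At $\zeta=0$ they have the fixed point $\phi^*$ given by $a=b=0$ and $c_i=c^*$.

**Step 3: the fast motion.** By (2.8), the Jacobian of $\phi\mapsto\phi^+$ at $\alpha=0$ splits into an axial block and a transverse block.

At $\varepsilon=0$, the axial block has $a^+=Aa$ and $b^+=Ab$, and it gives $c^+=0$ when $a=b=0$. Its spectral radius is therefore less than one for small $\varepsilon$.

In the transverse block, drop the superscript $\perp$ and write $a=\varepsilon\hat a$, $\hat b=\gamma b$ and $R=\operatorname{diag}(R_1,\dots,R_n)$. Then

$$s=Mc+\varepsilon(\hat a^+-\hat a),\qquad \gamma q=-(2-\beta)s+\varepsilon^{-1}Rs,\qquad \gamma y=\hat b^+-\hat b+\gamma Mq.$$

Since $MRM=0$, this block converges as $\varepsilon\to0$ to

$$\hat a^+=A\hat a+B_1c,\qquad \hat b^+=A\hat b+D_1RMc,\qquad c^+=2Mc-(\hat b^+-\hat b)-MR(\hat a^+-\hat a).\tag{2.10}$$

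Suppose that (2.10) has an eigenvalue $z\in\mathbb C$ with $|z|\ge1$. With inverses taken on vectors of mean zero, an eigenvector satisfies

$$\hat b=(zI-A)^{-1}D_1RMc,\qquad z(I-M)c=-(z-1)\hat b,\qquad \hat a=(zI-A)^{-1}B_1c.$$

In particular $\bar c\ne0$, since otherwise the eigenvector would vanish. The mean of the last equation in (2.10) gives

$$(z-2)Mc=\frac{(z-1)^2}z\,MR(zI-A)^{-1}B_1(zI-A)^{-1}D_1RMc.$$

For a $2\times2$ matrix $X$, orthonormality shows that $MR(U_kXU_k^{\sf T})RM$ acts on means as $\sum_{j,j'}X_{jj'}\Sigma_j\Sigma_{j'}$. With $\Omega=\Sigma_1\Sigma_2=-\Sigma_2\Sigma_1$, we obtain

$$\Big[(z-2)I-\frac{(z-1)^2}z\sum_k\frac{(\operatorname{Re}\nu_k)I+(\operatorname{Im}\nu_k)\Omega}{(z-\sigma_k)^2}\Big]\bar c=0.$$

The matrix $\Omega$ has eigenvalues $\pm\mathrm i$. Hence the bracket has eigenvalues $z\chi(1/z)$ and $z\overline{\chi(1/\bar z)}$. Both are nonzero by Lemma A.2, which is a contradiction. We can therefore fix a small $\varepsilon$ for which the whole Jacobian has spectral radius less than one.

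**Step 4: the slow motion.** For update (III), the fixed point of the fast motion at $\alpha=0$ has $s_i=\bar c$ and $y_i=\nabla^2F\,\bar c$. Differentiating at $\zeta=0$ gives

$$\delta\bar c^\perp=-\kappa\,\delta\zeta+(\beta+\gamma\kappa)\,\delta\bar c^\perp.$$

Since $\beta+\gamma\kappa=2$, we get $\delta\bar c^\perp=\kappa\,\delta\zeta$ and $\Lambda=(\tau\mu-\kappa)I$. By (2.9), $\kappa>1/\gamma\ge2\tau\mu$. So case (i) of Lemma A.1 applies.

For a regular secant update and small $(\zeta,\alpha)$, take $a=0$ and $c_i=(1,\zeta)$. Then $s=c$, $\ell=1-\alpha$ and $\bar g/r=\bar q$. Let $b$ solve $(1-\alpha)b=Cb+(D-M)q$, so that $y_i=\bar q-\alpha b_i$. Now (2.5) gives

$$c_i^+=\mathcal H(s_i,y_i)y_i=s_i=c_i.$$

This is therefore the fixed point of the fast motion, and on it $\bar c_{[1]}\zeta-\bar c^\perp=0$. So case (ii) of Lemma A.1 applies.

**Step 5: the start.** If $z^0=3e$, the state at time one is exactly $\zeta=0$, $\phi=\phi^*$. For fixed small $\alpha$, this state depends continuously on $z^0$ near $3e$. Lemma A.1 shows that UDOA is trapped from a neighborhood of $3e$, with trajectories in a fixed ball. ∎

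**Remark 2.10.** This construction is impossible when $A=B=C=D=W$. Let $G(z)=(z-1)(zI-W)^{-1}W$, and let $Q$ be the block diagonal matrix of transverse Hessians. A real $z>1$ is a transverse eigenvalue whenever the symmetric matrix $zI-\beta G+\gamma GQG$ is singular. This matrix is positive definite for large $z$. As $z\downarrow1$, it tends to $I-2M$. So such an eigenvalue always exists.

Feeding back differences of iterates to stabilize an unstable equilibrium is the idea of delayed feedback control [12], which has a related obstruction from real eigenvalues [15]. In Theorem 2.9, the noncommuting pair $B,D$ removes the obstruction by producing the rotation $\Omega$.

**Remark 2.11.** In Theorems 2.6 and 2.9, the state at time one depends continuously on the full vector $x^0\in\mathbb R^{3n}$ near the chosen starts. For each small $\alpha$, the saddle therefore also attracts an open subset of $\mathbb R^{3n}$. These two traps do not require a common initial point.

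## 3. CONCLUSIONS

Under the assumptions of [17], convergence of UDOA to a stationary point cannot be strengthened to almost sure avoidance of strict saddles. Uniform positive definiteness, nondegeneracy, a random start and an arbitrarily small stepsize are together insufficient.

We found three separate causes: the switching safeguard of the SR1 update, the local fallback of the BFGS update, and noncommuting mixing matrices. The examples are worst-case constructions and do not indicate how often trapping occurs in applications. Two cases remain open: UDOA(3) and UDOA(4) with $A=B=C=D$, and UDOA(2) with at most two nodes.

## Appendix A. Analytical tools

The first lemma is a discrete form of the classical two-time-scale argument of Tikhonov [14]. We prove the version needed here.

**Lemma A.1.** *Let $\phi^*$ be a continuous curve on $[0,4]$, and let $\Gamma=\{(r,0,\phi^*(r),0):0\le r\le4\}$. Consider the iteration*

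$$r^+=r(1-\alpha\mathcal R),\qquad\zeta^+=\zeta+\alpha\mathcal Z,\qquad\phi^+=\Phi,$$

*where $\mathcal R,\mathcal Z,\Phi$ are $C^2$ functions of $(r,\zeta,\phi,\alpha)$ near $\Gamma$. Suppose that on $\Gamma$,*

$$\mathcal R>0,\qquad\mathcal Z=0,\qquad\Phi=\phi^*,\qquad\rho(\partial_\phi\Phi)<1.$$

*Let $\hat\phi(r,\zeta,\alpha)$ be the solution of $\phi=\Phi$ near $\phi^*(r)$ given by the implicit function theorem. Put $\mathcal Z_0(r,\zeta,\alpha)=\mathcal Z(r,\zeta,\hat\phi,\alpha)$. Assume one of the following:*

*(i) $\Lambda=\partial_\zeta\mathcal Z_0(0,0,0)$ is Hurwitz;*

*(ii) $\phi^*$, $\mathcal Z$ and $\Phi$ do not depend on $r$, and $\mathcal Z_0\equiv0$.*

*Then there are $\delta_0,\kappa_1>0$ with the following property. If $r^0\in(0,4]$ and each of $\alpha>0$, $\|\zeta^0\|$ and $\|\phi^0-\phi^*(r^0)\|$ is at most $\delta\le\delta_0$, then*

$$0<r^t\le(1-\kappa_1\alpha)^tr^0,\qquad\|\zeta^t\|+\|\phi^t-\phi^*(r^t)\|=O(\delta),$$

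*uniformly in $t$ and $\alpha$.*

*Proof.* We derive the estimates while the orbit stays in a small fixed neighborhood of $\Gamma$. They place the next point within $O(\delta)$ of $\Gamma$. So for small $\delta_0$, induction shows that the orbit never leaves this neighborhood.

In the neighborhood, $\mathcal R$ is bounded and $\mathcal R\ge\kappa_1>0$. This gives the bound on $r^t$, and also $\sum_t\alpha r^t\le4/\kappa_1$.

Let $J(r)=\partial_\phi\Phi$ on $\Gamma$, and define $\|w\|_r^2=\sum_{j\ge0}\|J(r)^jw\|^2$. These norms are uniformly equivalent. They are Lipschitz in $r$, because their Gram matrices solve $Y-J^{\sf T}YJ=I$. Each $J(r)$ is a contraction in $\|\cdot\|_r$, with a uniform factor.

Put $w=\phi-\hat\phi(r,\zeta,\alpha)$. If the neighborhood and $\alpha$ are small, the mean value theorem gives a fixed $\theta<1$ such that

$$\|w^+\|_{r^+}\le\theta\|w\|_r+O\big(\|\hat\phi(r^+,\zeta^+,\alpha)-\hat\phi(r,\zeta,\alpha)\|\big).\tag{A.1}$$

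The last term is $O(\alpha)$, so $\|w^t\|=O(\delta)$.

In case (i), the identity $\mathcal Z_0(r,0,0)=0$ gives

$$\mathcal Z=\Lambda\zeta+O\big(r\|\zeta\|+\|\zeta\|^2+\alpha+\|w\|\big).$$

A Lyapunov norm $|\cdot|$ for $\Lambda$ satisfies $|I+\alpha\Lambda|\le1-2\kappa_2\alpha$ for some $\kappa_2>0$ and all small $\alpha$. After absorbing the quadratic term, we get

$$|\zeta^{t+1}|\le(1-\kappa_2\alpha+\kappa_3\alpha r^t)\,|\zeta^t|+O(\alpha\delta).$$

A product of $j$ consecutive factors is at most $\exp(4\kappa_3/\kappa_1-\kappa_2\alpha j)$. Summing the resulting geometric series gives $|\zeta^t|=O(\delta)$.

In case (ii), $\|\zeta^+-\zeta\|=O(\alpha\|w\|)$, so the last term of (A.1) is $O(\alpha\|w\|)$. Hence $w^t$ decays geometrically, at a rate independent of $\alpha$. It follows that $\|\zeta^t-\zeta^0\|=O(\alpha\delta)$. ∎

The second lemma uses interpolation by the exponential of a polynomial, a standard device in strong stabilization [16].

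**Lemma A.2.** *There is an integer $m$ with the following property. For all sufficiently small $\sigma>0$, with $\sigma_k=k\sigma$, there are $\nu_1,\dots,\nu_m\in\mathbb C$ such that*

$$\chi(w)=1-2w-w^2(1-w)^2\sum_{k=1}^m\frac{\nu_k}{(1-\sigma_kw)^2}$$

*has no zero in the disc $|w|\le1$.*

*Proof.* Let

$$\chi_0(w)=\exp\big(-2w(1-w)+\mathrm i\pi w^2(3-2w)\big).$$

Then $\chi_0(0)=1$, $\chi_0(1)=-1$ and $\chi_0'(0)=\chi_0'(1)=-2$. Thus $\chi_0$ agrees with $1-2w$ to first order at $0$ and $1$, and

$$\chi_0(w)=1-2w-w^2(1-w)^2E(w)$$

for an entire function $E$. Since $\chi_0$ has no zeros, it suffices to approximate $E$ closely enough, uniformly on the disc.

First approximate $E$ by a Taylor polynomial, and let $m-1$ be its degree. For $j<m$,

$$(j+1)!\,w^j=\partial_a^j(1-aw)^{-2}\big|_{a=0}.$$

As $\sigma\to0$, this derivative is the uniform limit on the disc of the $j$th difference quotients in $a$ at the points $\sigma_1,\dots,\sigma_{j+1}$. Those quotients are linear combinations of the functions $(1-\sigma_kw)^{-2}$, which completes the proof. ∎
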